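# Sharp Error of BURA Solvers for Fractional Powers of SPD Matrices, Uniformly in the Parameter β

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Harizanov, Lazarov, Marinov, Margenov and Vutov solves $\mathcal A^\alpha\mathbf u=\mathbf f$, $0<\alpha<1$, through the best uniform rational approximation (BURA) of type $(m,k)$ to $t^{\beta-\alpha}$ on $[0,1]$. Here $\beta$ is a positive integer, $m<k+\beta$, and the cost is $n=k+\beta$ shifted solves. Its analysis rests on Stahl's theorem, in which $\beta$ is fixed. For fixed $\alpha$ and $m=k+\beta-1$ we find the asymptotic error as $k\to\infty$, with its exact constant, uniformly in $\beta$. We also prove a lower bound for all admissible parameters. It follows that the least BURA error available with $n$ solves is asymptotic to $4\sin(\pi\alpha)\,q_1^{2n-\alpha}$, where $q_1^{-2}\approx16.73$. For exact solves and spectra in a fixed interval $[\delta,1]$, the best choice of $\beta$ gives geometric convergence in the Euclidean norm, and we determine the rate.

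## 1. Introduction

### 1.1. Motivation

Let $\mathcal L$ be a self-adjoint, coercive elliptic operator of second order on a bounded domain. Discretizing $\mathcal L^\alpha u=f$ leads to a system with a fractional power of a sparse symmetric positive definite (SPD) matrix. This power is dense, but positive shifts of the sparse matrix can often be inverted cheaply.

The solver of [9] exploits this fact. It has an integer parameter $\beta$, the number of unshifted solves. In the tables of [9], raising $\beta$ from 1 to 3 lowers the approximation error by several orders of magnitude. We determine how far this improvement can go, and how much of it remains when the error is measured in a norm independent of $\beta$.

### 1.2. The algebraic problem

Let $\mathcal A$ be SPD with spectrum in $(0,1]$, and let $\mathbf u=\mathcal A^{-\alpha}\mathbf f$. Denote by $\mathcal R(m,k)$ the real rational functions with numerator degree at most $m$ and denominator degree at most $k$. Throughout, $\alpha\in(0,1)$ is fixed, $\beta\ge1$ is an integer, and

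$$\gamma=\beta-\alpha,\qquad E_\alpha(m,k;\beta)=\min_{r\in\mathcal R(m,k)}\ \max_{0\le t\le1}|t^\gamma-r(t)|.$$

With the minimizer $r$, the method returns $\mathbf u_r=r(\mathcal A)\mathcal A^{-\beta}\mathbf f$. By the spectral theorem (see [9, Lemma 2.1]), the Euclidean error satisfies

$$\|\mathbf u_r-\mathbf u\|\le E_\alpha(m,k;\beta)\,\|\mathcal A^{-\beta}\mathbf f\|\le\delta^{-\beta}E_\alpha(m,k;\beta)\,\|\mathbf f\|, \tag{1.1}$$

where the last step assumes that the spectrum lies in $[\delta,1]$.

The admissible parameters in [9] satisfy $m<k+\beta$, and the cost is $n=k+\beta$ solves. The smallest BURA error at this cost occurs for $m=k+\beta-1$, the choice used in the experiments there. We abbreviate

$$E=E_\alpha(k+\beta-1,k;\beta),\qquad N=2k+\beta .$$

All solves are assumed exact.

### 1.3. Overview of known results

Quadrature methods such as [3], and several other fractional solvers, amount to rational approximation [11]. A later version of BURA applies the best approximation of $t^\alpha$ to a multiple of $\mathcal A^{-1}$ [10]. Three lines of work bear directly on our question.

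**A1. Fixed exponent.** Sharpening results of Ganelius [5] and Vyacheslavov [16], Stahl [14, Theorem 1] proved that for fixed $\beta$

$$E_\alpha(k,k;\beta)=(1+o(1))\,4^{1+\gamma}\sin(\pi\alpha)\,e^{-2\pi\sqrt{\gamma k}},\qquad k\to\infty. \tag{1.2}$$

**A2. Fixed degree.** Nakatsukasa and Trefethen [12] let the exponent tend to infinity at fixed type $(k,k)$. The limit is the problem of approximating the exponential on a half-line.

**A3. Varying weights.** Gonchar and Rakhmanov [8] express geometric rates of approximation through equilibrium problems with an external field, and Aptekarev [2] obtains sharp constants for analytic weights. Our problem is of this kind when $\beta/k$ tends to a positive constant. To be uniform in $\beta$, we must also treat the cases in which the equilibrium support approaches $[0,1]$ or recedes to infinity.

We know of no earlier version of (1.2) that is uniform in the exponent.

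### 1.4. Approach and contributions

For $a>0$ define the elliptic integral and nome

$$K(a)=\int_0^{\pi/2}\Big(1-\frac{\sin^2\theta}{1+a}\Big)^{-1/2}d\theta,\qquad q(a)=e^{-\pi K(1/a)/K(a)},$$

and put

$$\mathcal M(a)=q(a)^{2k+\alpha}\big(a\,q(a)\big)^{\gamma/2},\qquad M=\max_{a>0}\mathcal M(a).$$

In Section 2 we prove that $E\ge\sin(\pi\alpha)M$ for all $k\ge0$ and $\beta\ge1$. Section 3 contains the main result, Theorem 3.5:

$$E=(4+o(1))\sin(\pi\alpha)\,M\qquad\text{as }k\to\infty,\ \text{uniformly in }\beta\ge1 .$$

For bounded $\beta$ we use (1.2). For growing $\beta$ we construct an interpolant whose error nearly equioscillates. The construction uses the classical remainder formula for Markov functions [7], Chebyshev–Markov–Bernstein polynomials [1], and discretization of a potential in the spirit of Totik [15]. The maximization over $a$ is an instance of the Mhaskar–Saff principle [13].

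In Section 4 we optimize $\beta$ for a given number of solves, both for $E$ and for the Euclidean error. Section 5 compares the formula with the data of [9].

## 2. Strategy and a lower bound for all parameters

### 2.1. Elliptic quantities

We use standard facts on elliptic functions with squared modulus $1/(1+a)$; see [4]. As $a$ increases from $0$ to $\infty$, $q$ decreases from $1$ to $0$ and $K$ decreases from $\infty$ to $\pi/2$. Moreover,

$$\frac{d\log a}{d\log q}=-\Big(\frac{2K}{\pi}\Big)^2. \tag{2.1}$$

Hence $\log\mathcal M$ is strictly concave in $\log q$, and its unique maximizer is given by

$$\frac{2K(a)}\pi=X,\qquad X:=\Big(1+\frac{4k+2\alpha}{\gamma}\Big)^{1/2}. \tag{2.2}$$

Write $\mu=\log(1/q)$. As $a\to0$ we have $K=\frac12\log(16/a)+o(1)$ and $\log(16/a)=\pi^2/\mu+O(a)$. Therefore

$$\log\mathcal M(a)=\gamma\log4-\tfrac\gamma2\big(X^2\mu+\pi^2/\mu\big)+O(\gamma a).$$

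For large $X$ we have $a=O(e^{-\pi X})$, both at the maximizer and at $\mu=\pi/X$. It follows that

$$\log M=\gamma\log4-\pi\sqrt{\gamma(4k+\beta+\alpha)}+O(\gamma e^{-\pi X}),\qquad X\to\infty. \tag{2.3}$$

Let $g_a$ be the Green function of $\mathbb C\setminus(-\infty,-a]$, extended by zero to the cut. For $x\in[0,1]$ and $s>0$ put

$$H_x(s)=\frac{\sqrt{x+a}}{\pi\sqrt{|s-a|}\,(x+s)}.$$

For $s>a$ this is the density at $-s$ of the harmonic measure seen from $x$. In particular,

$$\int_a^\infty H_x\,ds=1,\qquad \int_a^\infty\log|s+c|\,H_x(s)\,ds=\log|x-c|+g_a(x,c)\quad(c\in\mathbb R,\ c\ne x). \tag{2.4}$$

Let $\chi_a$ be the image of the probability measure $du/K$ on $[0,K]$ under $x=\operatorname{cn}^2u$. Then

$$\int g_a(x,c)\,d\chi_a(x)=\log\frac1q\quad(0\le c\le1),\qquad \int\log x\,d\chi_a(x)=\frac12\log(aq). \tag{2.5}$$

To see the first identity, put $K'=K(1/a)$. The function $\operatorname{cn}^2$ maps the rectangle with sides $K$ and $iK'$ onto a half-plane, and takes its horizontal sides to $[0,1]$ and $(-\infty,-a]$. So $\pi(K'-\operatorname{Im}u)/K$ is the Green potential of $\chi_a$. The second identity is the classical integral $\int_0^K\log\operatorname{cn}u\,du=\frac K4\log a-\frac\pi4K'$.

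### 2.2. The interpolation error

The next two lemmas are classical [7, 14]. We include the short proofs.

**Lemma 2.1.** *Let $\omega$ be a real polynomial of degree $N$ with $N$ simple zeros in $(0,1)$ and $\omega(0)>0$. There is $r=p_1/p_0\in\mathcal R(k+\beta-1,k)$ that interpolates $t^\gamma$ at these zeros. For any such $r$, the polynomial $p_0$ has $k$ simple negative zeros, and for $z\notin(-\infty,0)$*

$$z^\gamma-r(z)=(-1)^\beta\omega(z)\Lambda(z),\qquad \Lambda(z)=\frac{\sin\pi\alpha}{\pi p_0(z)^2}\int_0^\infty\frac{p_0(-s)^2s^\gamma\,ds}{\omega(-s)(z+s)}. \tag{2.6}$$

*For $x\in[0,1]$,*

$$\Lambda(x)=\min_{\deg p\le k,\ p(x)\neq0}\ \frac{\sin\pi\alpha}{\pi p(x)^2}\int_0^\infty\frac{p(-s)^2s^\gamma\,ds}{\omega(-s)(x+s)}. \tag{2.7}$$

*Proof.* Requiring $p_0t^\gamma-p_1$ to vanish at the zeros of $\omega$ gives $N$ homogeneous equations in $N+1$ unknowns. Take any nontrivial solution. Then $p_0\ne0$, because $\deg p_1<N$.

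For $\deg p\le k$, the function $p\,(p_0z^\gamma-p_1)/\omega$ is analytic off $(-\infty,0]$ and is $O(|z|^{-\alpha})$ at infinity. Cauchy's formula gives

$$\frac{p(z)\big(p_0(z)z^\gamma-p_1(z)\big)}{\omega(z)}=(-1)^\beta\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{p(-s)p_0(-s)s^\gamma\,ds}{\omega(-s)(z+s)}.$$

Choosing $p$ with $p(z)=0$ shows that $p_0(-s)$ is orthogonal to all polynomials of degree less than $k$ for the positive weight $s^\gamma/\omega(-s)$. This locates its zeros. Choosing $p=p_0$ gives (2.6), which extends to $z=0$ by continuity.

Finally, if $p(x)=p_0(x)$, then $p-p_0$ is orthogonal to $p_0$ for the weight in (2.7). This proves the minimum property. ∎

**Lemma 2.2.** *Let $r$ be the BURA of type $(k+\beta-1,k)$ and let $e=t^\gamma-r$. For every real $c$ with $|c|<E$, the function $e-c$ has exactly $N$ zeros in $(0,1)$. Moreover, $|e(1)|=E$.*

*Proof.* Clearly $r\ne0$. If $r$ has defect $d$, the alternation theorem gives at least $N-d$ zeros of $e-c$. Descartes' rule for real exponents allows at most $N-2d$. Thus $d=0$, and there are exactly $N$ zeros. If $|e(1)|<E$, a suitable $c$ would give one more zero after the last alternation point. ∎

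### 2.3. The lower bound

**Theorem 2.3.** *For all $k\ge0$, $\beta\ge1$ and $0\le m<k+\beta$,*

$$E_\alpha(m,k;\beta)\ge\sin(\pi\alpha)\,M.$$

*Proof.* We may assume $m=k+\beta-1$. By Lemma 2.2, formula (2.6) applies to the BURA, with nodes $x_1,\dots,x_N$. Fix $a>0$ and discard the integral over $(0,a)$:

$$|e(x)|\ge\sin(\pi\alpha)\,\frac{|\omega(x)|}{p_0(x)^2\sqrt{x+a}}\int_a^\infty\frac{p_0(-s)^2s^\gamma\sqrt{s-a}}{\omega(-s)}\,H_x(s)\,ds .$$

Apply Jensen's inequality and (2.4). The zeros of $p_0$ contribute nonnegative terms, so

$$\log E\ge\log|e(x)|\ge\log\sin\pi\alpha+\gamma\log x+\gamma g_a(x,0)-\sum_{i=1}^Ng_a(x,x_i).$$

Integrate against $\chi_a$ and use (2.5). Since $N-\gamma=2k+\alpha$, we obtain $E\ge\sin(\pi\alpha)\mathcal M(a)$. ∎

## 3. Best uniform rational approximation of $t^{\beta-\alpha}$ for growing $\beta$

In this section $a$ solves (2.2), and $B=\min(k,\gamma)$ is large. The letters $c$ and $C$ denote positive absolute constants. Until the last step, $o(1)$ refers to $B\to\infty$, with no restriction on $\gamma/k$.

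### 3.1. The equilibrium problem

Define $b>a$ and $c_0>0$ by

$$\int_a^\infty\frac{(b-u)\,du}{(1+u)^{3/2}\sqrt{u(u-a)}}=0,\qquad c_0\int_0^a\frac{(b-u)\,du}{(1+u)^{3/2}\sqrt{u(a-u)}}=\gamma. \tag{3.1}$$

In the upper half-plane, with principal branches, let

$$\psi(z)=c_0\int_z^\infty\frac{(t+b)\,dt}{(t-1)^{3/2}\,t^{1/2}\,(t+a)^{1/2}}.$$

Then $\psi(z)=O(|z|^{-1/2})$ at infinity, and (3.1) says that $\psi(-a)=0$ and $\psi(0)=-\gamma$. The boundary values of $\psi$ are real on $(-a,0)\cup(1,\infty)$ and imaginary on $(-\infty,-a)$. On $(0,1)$ they equal $-\gamma-i\pi\sqrt{x+a}\,\tau(x)$, where

$$\tau(x)=\frac{c_0}{\pi\sqrt{x+a}}\int_0^x\frac{(t+b)\,dt}{(1-t)^{3/2}\sqrt{t(t+a)}}>0. \tag{3.2}$$

By reflection, $\psi/\sqrt{z+a}$ is analytic off $[0,1]$, and it vanishes at infinity. Cauchy's formula yields

$$\psi(z)=-\sqrt{z+a}\;T(-z),\qquad T(s)=\int_0^1\frac{\tau(x)\,dx}{x+s},\qquad \gamma=\sqrt a\,T(0).$$

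For $s>a$ put $\varphi(s)=\sqrt{s-a}\,T(s)/(2\pi)$, so that $\psi(-s)=-2\pi i\varphi(s)$. The formula for $\psi'$ shows that $\varphi$ increases on $(a,b)$ and decreases on $(b,\infty)$. Define the finite positive measures

$$d\nu=\frac{\sqrt{x+a}\,\tau(x)}x\,dx\ \text{ on }(0,1),\qquad d\lambda=\frac{\varphi(s)}s\,ds\ \text{ on }(a,\infty).$$

**Lemma 3.1.** *The total masses are $|\nu|=N$ and $|\lambda|=k+\alpha/2$. For a suitable constant $C_0$, the functions*

$$V(z)=\int\log|z-x|\,d\nu(x)-2\int\log|z+s|\,d\lambda(s)+C_0,\qquad W(z)=V(z)-\gamma\log|z|$$

*satisfy $V=\log M$ on $[0,1]$, $W=0$ on $(-\infty,-a]$, and*

$$W(-s)=\int_s^a\sqrt{a-u}\;T(u)\,\frac{du}u\qquad(0<s<a). \tag{3.3}$$

*Moreover, $M\le a^\gamma e^{-\gamma/2}$.*

*Proof.* Cauchy's formula, applied to $(\psi+\gamma)/z$ off the two cuts, gives

$$\frac{\psi(z)+\gamma}z=\int\frac{d\nu(x)}{z-x}-2\int\frac{d\lambda(s)}{z+s}.$$

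Letting $z\to\infty$, we find $|\nu|-2|\lambda|=\gamma$. Choose $C_0$ so that $W(z)=\operatorname{Re}\int_{-a}^z\psi(t)\,dt/t$. The boundary values of $\psi$ then give the statements about $W$, and show that $V$ equals a constant $V_0$ on $[0,1]$. Also, $W$ is bounded near infinity.

For any $a'>0$ consider

$$W(z)-\gamma g_{a'}(z,0)+\int g_{a'}(z,x)\,d\nu(x).$$

This function is bounded and superharmonic off $(-\infty,-a']$, and its boundary values are $W\ge0$. Hence it is nonnegative. For $a'=a$ it is harmonic with zero boundary values, so it vanishes. Integration against $\chi_{a'}$ gives

$$V_0\ge2|\lambda|\log q(a')+\tfrac\gamma2\log\big(a'q(a')\big),$$

with equality at $a'=a$. The right side is therefore stationary at $a$. Comparing (2.1) with (2.2), we get $2|\lambda|=2k+\alpha$. Then $|\nu|=N$ and $V_0=\log M$.

Finally, $T(u)\le T(0)=\gamma/\sqrt a$, so

$$\log\frac{a^\gamma}M=V(-a)-V(0)=\int_0^a\big(\gamma-\sqrt{a-u}\,T(u)\big)\frac{du}u\ge\gamma\int_0^1\frac{1-\sqrt{1-t}}t\,dt\ge\frac\gamma2.\qquad∎$$

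To estimate $\lambda$ uniformly in $a$, use the coordinate $s=a+e^\xi$. Write $d\lambda=\rho(\xi)\,d\xi$ and introduce a shifted counting function:

$$\rho(\xi)=\frac{e^\xi}{s}\,\varphi(s)=\frac{e^{3\xi/2}\,T(s)}{2\pi s},\qquad \ell(\xi)=\int_{-\infty}^\xi\rho-\frac14 .$$

**Lemma 3.2.** *The density $\rho$ has the following properties.*

1. *$|(\log\rho)'|\le\frac32$ everywhere, $(\log\rho)'\ge\frac12$ for $e^\xi\le a$, and $(\log\rho)'\le-\frac14$ for $e^\xi\ge7(1+a)$.*
2. *$\rho(\xi)\ge cB$ for $a\le e^\xi\le1+a$.*
3. *If $w$ is 1-periodic with mean zero and $|w|\le1$, then*
$$\Big|\int_{\eta_1}^{\eta_2}w(\ell(\xi))\,d\xi\Big|\le\frac C{\rho(\eta_1)}+\frac C{\rho(\eta_2)}.$$

*Proof.* Since $1/(s+1)\le-T'/T\le1/s$, we have

$$\frac32-\frac{2e^\xi}{e^\xi+a}\le(\log\rho)'\le\frac32-\frac{2e^\xi}{e^\xi+a+1}.$$

This proves part 1.

For part 2, first let $a\ge1$ and put $\tau_0=\int_0^1\tau$. For $s\ge a$ we have $\tau_0/(2s)\le T(s)\le\tau_0/s$. The upper bound gives $k\le|\lambda|\le\tau_0/(\pi\sqrt a)$. The lower bound gives $\rho\ge\tau_0/(36\pi\sqrt a)\ge k/36$ for $a\le e^\xi\le2a$.

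Now let $a<1$. From (3.1), $\gamma\le\pi c_0b$. So (3.2) gives $\tau(x)\ge2\gamma\sqrt x/(\pi^2(x+a))$. In the range considered, $2a\le s\le3$. Integration over $0\le x\le s/3$ yields $T(s)\ge c\gamma/\sqrt s$. As $e^\xi\ge s/2$, we get $\rho\ge c\gamma$.

For part 3, integrate by parts, using $\ell'=\rho$ and a bounded primitive of $w$. It remains to bound the variation of $1/\rho$ on an interval by $C$ times the sum of its endpoint values. For $e^\xi\le a$ the function $1/\rho$ decreases. For $e^\xi\ge a$ it is the product of a monotone factor with values in $[1,2]$ and of $1/\varphi$, which first decreases and then increases. The bound follows. ∎

### 3.2. A trial denominator

Off $(-\infty,-a]$ define

$$\Phi(z)=(z+a)^{-1/4}\exp\int\log(z+s)\,d\lambda(s).$$

On the upper side of the cut, at $z=-a-e^\eta$, its argument is $\pi\ell(\eta)$.

**Lemma 3.3.** *There is a polynomial $Q$ of degree $k$, with zeros in $(-\infty,-a)$, such that $S=Q/\Phi$ satisfies*

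$$S(x)=1+o(1),\qquad \int_a^\infty|S(-s)|^2H_x(s)\,ds=2+o(1),\qquad |S(-s)|^2\le C\max\{1,\sqrt{s/a}\}\quad(s>0).$$

*Every real polynomial $p$ of degree at most $k$ satisfies*

$$\int_a^\infty\Big|\frac p\Phi(-s)\Big|^2H_x(s)\,ds\ge(2-o(1))\Big(\frac p\Phi(x)\Big)^2. \tag{3.4}$$

*The estimates are uniform in $x\in[0,1]$ and in $p$.*

*Proof.* **Step 1: the zeros.** The function $\ell$ increases from $-\frac14$ to $k+\frac\alpha2-\frac14$. Put the zeros of $Q$ at $-a-e^{\xi_j}$, where $\ell(\xi_j)=j-\frac12$ for $1\le j\le k$. Set

$$\sigma_0(u)=\lfloor u+\tfrac12\rfloor-u,\qquad \sigma=\sigma_0\circ\ell,\qquad \kappa_\pm(t)=\log(1\pm e^{-|t|}).$$

Then $d\sigma$ consists of unit masses at the $\xi_j$, minus $\rho\,d\xi$. Also $\sigma(-\infty)=\frac14$ and $\sigma(+\infty)=\frac14-\frac\alpha2$.

We have $\log|e^\xi\pm e^\eta|=\max(\xi,\eta)+\kappa_\pm(\xi-\eta)$. The derivative of $\frac\eta4+\int\max(\xi,\eta)\,d\sigma(\xi)$ with respect to $\eta$ is $\sigma(\eta)$. So, for a suitable positive leading coefficient of $Q$,

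$$\log|S(-a\pm e^\eta)|=A(\eta)+J_\pm(\eta),\qquad A(\eta)=\int_{\log a}^\eta\sigma,\quad J_\pm(\eta)=\int\kappa_\pm(\xi-\eta)\,d\sigma(\xi).$$

**Step 2: the terms $J_\pm$.** We claim that if $\rho_0:=\rho(\eta)\ge1$ and $\eta$ is not one of the $\xi_j$, then

$$J_+(\eta)=O(\rho_0^{-1/2}),\qquad J_-(\eta)=\log|2\cos\pi\ell(\eta)|+O(\rho_0^{-1/2}). \tag{3.5}$$

Integration by parts gives $J_\pm=-\mathrm{p.v.}\int\kappa_\pm'(t)\,\sigma(\eta+t)\,dt$. Put $\epsilon=\rho_0^{-1/2}$. By Lemma 3.2, the primitive $I(t)=\int_\eta^{\eta+t}\sigma$ satisfies

$$|I(t)|\le\min\{|t|,\ C\epsilon^2e^{3|t|/2}\}.$$

In particular $|I|\le C\epsilon^2$ for $|t|\le1$, and $|I|\le C\epsilon|t|^{1/2}e^{3|t|/4}$ for all $t$. We also have $|\kappa_\pm'(t)|\le1/|t|$ and $|\kappa_\pm''(t)|\le C(1+t^{-2})e^{-|t|}$. A second integration by parts shows that the range $|t|\ge\epsilon$ contributes $O(\epsilon)$.

For $|t|\le\epsilon$ the function $\kappa_+'$ is bounded, which proves the first claim. In the same range,

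$$\kappa_-'(t)=\frac1t+O(1)=\frac{\rho(\eta+t)}{\ell(\eta+t)-\ell(\eta)}+O(1).$$

Up to $O(\epsilon)$, therefore, $J_-$ is the principal value of $\int\sigma_0(u)(\ell(\eta)-u)^{-1}du$ over an interval that extends at least $c/\epsilon$ on each side of $\ell(\eta)$. Extending it to $\mathbb R$ costs $O(\epsilon)$, since $\sigma_0$ has a bounded primitive. The integral over $\mathbb R$ equals $\log|2\cos\pi\ell(\eta)|$, because $\log|2\cos\pi u|$ and $-\pi\sigma_0(u)$ are the real and imaginary parts of $\log(1+e^{2\pi iu})$. This proves (3.5).

If $\rho_0<1$, we still have $J_\pm\le C$. For $J_+$ this follows from $|\sigma|\le\frac12$. For $J_-$, the range $|\xi-\eta|>1$ contributes $O(1)$ by parts. In the remaining range the point masses contribute negative terms, and $\rho\le C$.

**Step 3: the term $A$.** For large $B$, Lemma 3.2 shows that $\{\rho\ge1\}$ is an interval $[\eta_-,\eta_+]$ containing $[\log a,\log(7+7a)]$. On this interval,

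$$|A(\eta)|\le C/B+C/\rho(\eta). \tag{3.6}$$

Outside it, $\rho$ decays exponentially at rate at least $\frac14$. Both limits $\ell(\pm\infty)$ lie at distance at least $\frac14$ from the jumps of $\sigma_0$. Hence $|\sigma-\sigma(\pm\infty)|$ has integral at most $C$ over the corresponding tail. Together with Step 2, this gives, for all $\eta$,

$$|S(-a\pm e^\eta)|^2\le C\exp\big[(\tfrac12-\alpha)_+(\eta-\eta_+)_+\big]. \tag{3.7}$$

The pointwise bound in the lemma follows. The estimate $S(x)=1+o(1)$ follows from (3.5), (3.6) and Lemma 3.2(2).

**Step 4: the integrals.** Put $s=a+e^\eta$ and $t=\eta-\log(x+a)$. Then

$$H_x(s)\,ds=\frac{dt}{2\pi\cosh(t/2)},\qquad \rho(\eta)\ge cBe^{-3|t|/2}.$$

By Lemma 3.2(3), the primitive of $\cos2\pi\ell$ that vanishes at $t=0$ is bounded by $\min\{|t|,Ce^{3|t|/2}/B\}$. Integration by parts and dominated convergence give, uniformly in $x$,

$$\int_a^\infty\cos^2(\pi\ell)\,H_x\,ds=\tfrac12+o(1). \tag{3.8}$$

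For bounded $t$, (3.5) and (3.6) give $|S(-s)|^2=4\cos^2(\pi\ell)+o(1)$. By (3.7), $|S(-s)|^2\le Ce^{(1/2-\alpha)_+|t|}$, which is integrable against $1/\cosh(t/2)$. So the integral of $|S|^2$ is $2+o(1)$.

Finally, $p/\Phi$ is analytic off the cut, continuous up to each side of it, and $O(|z|^{1/4})$ at infinity. Poisson's formula therefore applies in the variable $\sqrt{z+a}$, and gives

$$\frac{p(x)}{\Phi(x)}=\int_a^\infty\frac{p(-s)}{|\Phi(-s)|}\cos(\pi\ell)\,H_x(s)\,ds .$$

The Cauchy–Schwarz inequality and (3.8) yield (3.4). ∎

### 3.3. The interpolation nodes

**Lemma 3.4.** *There is a polynomial $\omega$ as in Lemma 2.1 such that*

$$\omega(x)=Q(x)^2\sqrt{x+a}\,\cos\Theta(x)\qquad(0\le x\le1),$$

*where $\Theta$ is real and continuous, $\Theta(0)=0$ and $\Theta(1)=N\pi$. Uniformly for $s>a$,*

$$\omega(-s)=\frac{1+o(1)}{2M}\,|\Phi(-s)|^2\,|s-a|^{1/2}\,s^\gamma e^{W(-s)}. \tag{3.9}$$

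*For $0<s<a$ the same relation holds with $\ge$ in place of $=$.*

*Proof.* The map $z=\frac12-\frac14(y+y^{-1})$ takes the unit disk onto the complement of $[0,1]$, and takes $(0,1)$ onto the negative axis. The polynomial $R=Q^4\cdot(z+a)$ has $4k+1<2N$ zeros, which correspond to points $y_j\in(0,1)$. Hence

$$R(z)=\Pi(y)\Pi(1/y),\qquad \Pi(y)=c_1\prod_j(1-y_jy),\qquad c_1>0.$$

Define

$$\omega(z)=\tfrac12\big[y^{-N}\Pi(y)+y^N\Pi(1/y)\big].$$

This is a polynomial of degree $N$ in $z$. For $y=e^{i\theta}$ it has the stated form, with $\Theta=N\theta-\arg\Pi(e^{i\theta})$. In particular it has $N$ simple zeros in $(0,1)$, and $\omega(0)>0$.

Put $\Omega=|y^{-N}\Pi(y)|$ and $\Omega_0=|\Phi|^2|z+a|^{1/2}e^V/M$. The function $\Omega_0$ is a constant multiple of $\exp\int\log|z-x|\,d\nu(x)$, and $|\nu|=N$. So $\log(\Omega/\Omega_0)$ is harmonic off $[0,1]$, including at infinity. On $[0,1]$ it equals $2\log S=o(1)$. By the maximum principle, $\Omega=(1+o(1))\Omega_0$ everywhere.

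On the negative axis, $\omega=\frac12\Omega(1+D)$, where

$$D=y^{2N-4k-1}\prod_j\frac{y-y_j}{1-y_jy},\qquad |D|=\frac{|R|}{\Omega^2}.$$

For $0<s<a$ we have $y>y_j$ for all $j$, so $D>0$. For $s>a$, Lemmas 3.1 and 3.3 give

$$|D|^{1/2}\le C\,|S(-s)|^2Ms^{-\gamma}\le Ce^{-\gamma/2}(a/s)^{\gamma-1/2}=o(1).\qquad∎$$

### 3.4. The uniform error formula

**Theorem 3.5.** *For every fixed $\alpha\in(0,1)$,*

$$\lim_{k\to\infty}\ \sup_{\beta\ge1}\left|\frac{E_\alpha(k+\beta-1,k;\beta)}{4\sin(\pi\alpha)\,M}-1\right|=0 .$$

*Proof.* First let $B\to\infty$, and let $r$ interpolate $t^\gamma$ at the zeros of the polynomial $\omega$ of Lemma 3.4. By (3.9),

$$\frac{s^\gamma}{\pi\omega(-s)(x+s)}=(2+o(1))\,M\,\frac{e^{-W(-s)}H_x(s)}{\sqrt{x+a}\;|\Phi(-s)|^2}$$

for $s>a$. For $s<a$ the same holds with $\le$.

We next show that the range $s<a$ is negligible for $p=Q$. Lemma 3.2(2) gives $\sqrt a\,T(2a)=4\pi\rho(\log a)\ge cB$. Since $T$ decreases, (3.3) implies

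$$W(-at)\ge cB\,j(t),\qquad j(t)=\int_t^1\sqrt{1-u}\;\frac{du}u .$$

For $s<a$ we also have $\sqrt{x+a}/(x+s)\le\sqrt a/s$. Therefore

$$\int_0^a|S(-s)|^2e^{-W(-s)}H_x(s)\,ds\le C\int_0^1\frac{e^{-cBj(t)}\,dt}{t\sqrt{1-t}}=o(1).$$

The last step is dominated convergence, since $j>0$ and $j(t)=\log(1/t)+O(1)$.

Now estimate (2.7) from above by taking $p=Q$, and from below by (3.4). Lemma 3.3 gives, uniformly on $[0,1]$,

$$\Lambda(x)=\frac{(4+o(1))\sin(\pi\alpha)\,M}{\sqrt{x+a}\;\Phi(x)^2}.$$

Since $Q=(1+o(1))\Phi$ there, (2.6) becomes

$$x^\gamma-r(x)=(-1)^\beta(4+o(1))\sin(\pi\alpha)\,M\cos\Theta(x).$$

This bounds $E$ from above. The function $\cos\Theta$ alternates between $1$ and $-1$ at $N+1=(k+\beta-1)+k+2$ points. So de la Vallée Poussin's theorem gives the matching lower bound.

Next let $\beta$ be fixed. Then

$$E_\alpha(k+\beta-1,k+\beta-1;\beta)\le E\le E_\alpha(k,k;\beta),$$

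and the claim follows from (1.2) and (2.3).

Every sequence of pairs $(k,\beta)$ with $k\to\infty$ has a subsequence along which $\beta$ is constant or tends to infinity. The two cases therefore prove uniformity. ∎

**Corollary 3.6.** *If $k\to\infty$ and $\beta\le k/\log^2k$, then*

$$E=(1+o(1))\,4^{1+\beta-\alpha}\sin(\pi\alpha)\,e^{-\pi\sqrt{(\beta-\alpha)(4k+\beta+\alpha)}}.$$

*Within this range, $E$ is asymptotic to the right side of (1.2) if and only if $\beta=o(k^{1/3})$.*

*Proof.* Here $X\ge2\log k$, so the remainder in (2.3) tends to zero. The exponent above differs from the one in (1.2) by a quantity of exact order $\beta^{3/2}k^{-1/2}$. ∎

## 4. Accuracy for a given number of solves

### 4.1. The best choice of $\beta$

For $0<\delta\le1$ let $a_\delta$ be the unique solution of

$$a=\delta^2q(a)^3,$$

and put

$$q_\delta=q(a_\delta),\qquad \theta_\delta=\frac4{3+(2K(a_\delta)/\pi)^2}\in(0,1).$$

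**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $\delta\in(0,1]$. Whenever $k+\beta=n$ and $m<n$,*

$$\delta^{-\beta}E_\alpha(m,k;\beta)\ge\sin(\pi\alpha)\,\delta^{-\alpha}q_\delta^{2n-\alpha}.$$

*As $n\to\infty$,*

$$\min_{k+\beta=n,\ m<n}\delta^{-\beta}E_\alpha(m,k;\beta)=(4+o(1))\sin(\pi\alpha)\,\delta^{-\alpha}q_\delta^{2n-\alpha}.$$

*This asymptotic value is attained with $m=n-1$ and $\beta=\theta_\delta n+O(1)$.*

*Proof.* Since $2k+\alpha=2n-\alpha-2\gamma$,

$$\delta^{-\gamma}\mathcal M(a)=q(a)^{2n-\alpha}\,Y(a)^{\gamma/2},\qquad Y(a)=\frac a{\delta^2q(a)^3}. \tag{4.1}$$

As $Y(a_\delta)=1$, we have $\delta^{-\gamma}M\ge q_\delta^{2n-\alpha}$. Theorem 2.3 now gives the first claim.

For $k\ge\sqrt n$, Theorem 3.5 improves this lower bound by the factor $4+o(1)$. For $k<\sqrt n$, note that $aq(a)$ is strictly increasing, by (2.1). Hence $\mathcal M(2a_\delta)/\mathcal M(a_\delta)\to\infty$ uniformly in this range, and Theorem 2.3 again suffices.

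For the upper bound, put $\gamma_0=\theta_\delta(n-\alpha/2)$. By (2.1), the right side of (4.1), with $\gamma_0$ in place of $\gamma$, is maximal at $a_\delta$. If $\beta=\theta_\delta n+O(1)$, then $\gamma-\gamma_0$ is bounded. By (2.2), the maximizer $\hat a$ of $\mathcal M$ then tends to $a_\delta$. Thus

$$\delta^{-\gamma}M\le q_\delta^{2n-\alpha}\,Y(\hat a)^{(\gamma-\gamma_0)/2}=(1+o(1))\,q_\delta^{2n-\alpha}.$$

Since $k\to\infty$, Theorem 3.5 completes the proof. ∎

The case $\delta=1$ concerns the BURA error itself. Numerically,

$$q_1\approx0.24445,\qquad q_1^{-2}\approx16.73,\qquad \theta_1\approx0.499 .$$

With the best $\beta$, each further solve asymptotically divides $E$ by about $16.73$, and about half of the solves are unshifted.

### 4.2. The error in the Euclidean norm

The worst-case value of $\|\mathbf u_r-\mathbf u\|/\|\mathbf f\|$ over SPD matrices with spectrum in $[\delta,1]$ is $\max_{[\delta,1]}t^{-\beta}|t^\gamma-r(t)|$. The next lemma shows that (1.1) overestimates it by a factor bounded independently of $k$ and $\beta$.

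**Lemma 4.2.** *Let $r$ be the BURA of type $(k+\beta-1,k)$. There is $C_\alpha$, depending only on $\alpha$, such that for $0<\delta\le1$*

$$\max_{\delta\le t\le1}t^{-\beta}|t^\gamma-r(t)|\ge \exp(-C_\alpha/\delta)\,\delta^{-\beta}E .$$

*Proof.* Let $e=z^\gamma-r$. For real $|c|<E$, Lemma 2.2 allows us to apply (2.6) to $r+c$. It shows that $e-c$ has no zero in the upper half-plane. Being an open map, $e$ omits all of $[-E,E]$ there. Hence $e=E\cos\vartheta$, with $\vartheta$ analytic and $\operatorname{Im}\vartheta>0$. By reflection, $\vartheta$ extends across $(0,1)$ and is real there.

On $(-\infty,-2)$, away from the poles, $|\operatorname{Im}e|\ge2^\gamma\sin\pi\alpha$. Since $E\le1$, on this set

$$\operatorname{Im}\vartheta\ge L:=\operatorname{arsinh}(2^\gamma\sin\pi\alpha)\ge c_\alpha\beta$$

for some $c_\alpha>0$. The minimum principle gives $\operatorname{Im}\vartheta(z)\ge\frac L\pi\arg(z+2)$, so $\vartheta'\ge L/(3\pi)$ on $(0,1)$.

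Recall that $|e(1)|=E$. It follows that $|e(t_0)|=E$ at some $t_0\in[\delta,1]$ with $t_0\le\delta+3\pi^2/L$. At this point $(t_0/\delta)^\beta\le\exp(C_\alpha/\delta)$. ∎

Theorem 4.1 and Lemma 4.2 together give the following.

**Corollary 4.3.** *Fix $\alpha,\delta\in(0,1)$. Consider the method with $n$ exact solves, $m=n-1$, and the best value of $\beta$. Its worst-case error $\|\mathbf u_r-\mathbf u\|/\|\mathbf f\|$ over spectra in $[\delta,1]$ lies between two constant multiples of $q_\delta^{2n}$. The constants are positive and depend only on $\alpha$ and $\delta$.*

**Remark 4.4.** By Gonchar's theorem on Markov functions [6], the $n$th root of the best error for $t^{-\alpha}$ on $[\delta,1]$ in $\mathcal R(n,n)$ tends to $\tilde q_\delta^{\,2}$, where $\tilde q_\delta=q(\delta/(1-\delta))$. As $\delta\to0$,

$$\log q_\delta^{-2}\sim\frac{\pi^2}{\log(1/\delta)},\qquad \log\tilde q_\delta^{\,-2}\sim\frac{2\pi^2}{\log(1/\delta)}.$$

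Thus, if first the tolerance and then $\delta$ tend to zero, the optimized method needs asymptotically twice as many solves as unrestricted rational approximation. With a fixed $\beta$ its convergence is only root-exponential.

## 5. Numerical comparison

The table compares the errors reported in [9, Table 6] for $n=8$ with the two asymptotic formulas. Formula (1.2) is evaluated at the denominator degree $k$. These values play no part in the proofs.

| $\alpha$ | $(m,k;\beta)$ | reported error | $4\sin(\pi\alpha)M$ | formula (1.2) |
|---|---|---|---|---|
| 0.25 | (7,7;1) | 3.26E-6 | 3.26E-6 | 4.47E-6 |
| 0.25 | (7,6;2) | 1.80E-8 | 1.81E-8 | 4.60E-8 |
| 0.25 | (7,5;3) | 1.58E-9 | 1.58E-9 | 9.74E-9 |
| 0.50 | (7,7;1) | 4.60E-5 | 4.60E-5 | 6.28E-5 |
| 0.50 | (7,6;2) | 7.86E-8 | 8.00E-8 | 2.08E-7 |
| 0.50 | (7,5;3) | 4.39E-9 | 4.46E-9 | 2.88E-8 |
| 0.75 | (7,7;1) | 7.87E-4 | 7.61E-4 | 9.82E-4 |
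| 0.75 | (7,6;2) | 2.01E-7 | 2.06E-7 | 5.38E-7 |
| 0.75 | (7,5;3) | 6.62E-9 | 6.80E-9 | 4.50E-8 |

The uniform formula is within 4% of every entry. For $\beta=3$, formula (1.2) is already too large by a factor greater than six.

## 6. Concluding remarks

For the types $(k+\beta-1,k)$ used by the solver of [9], a single elliptic formula gives the asymptotic error for all $\beta$. Letting $\beta$ grow linearly with the number of solves makes the method converge geometrically. No admissible choice of $(m,k,\beta)$ improves the bound (1.1) beyond the value in Theorem 4.1.

Two questions remain. First, inexact unshifted solves can amplify errors when $\beta$ is large [9, Section 4.3], and we have not analyzed their cost. Second, for the diagonal type $(k,k)$ with $\beta$ proportional to $k$, Theorem 2.3 is only a lower bound. The exact rate in that case should connect (1.2) with the limit found in [12].
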